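\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[a4paper, margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{A Short Proof of Global Convergence of Policy Gradient for Entropy Regularized Linear-Quadratic Control with Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy gradient methods learn a controller by descending on its cost, and entropy regularization keeps that controller random enough to explore. Diaz, Li and Zhang stated global convergence theorems for regularized policy gradient (RPG) and its sample-based version (SB-RPG) on a scalar-state linear-quadratic (LQ) problem with multiplicative noise. We give a short, self-contained proof of both. First, the cost depends on the gain through a single scalar, and in suitable coordinates the covariance update replaces each eigenvalue by a convex combination of itself and its optimal value. Linear convergence then follows from convexity in one variable. Second, an exact step lands strictly inside a fixed compact set, so accurate sampled steps remain in that set and contract as well. The original statements need a correction to the step size and to one chain rule formula, and we show why. With these corrections we recover the stated iteration counts, and SB-RPG converges without any boundedness assumption on the rollouts.
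\end{abstract}

\section{Introduction}

Reinforcement learning (RL) improves a decision rule using the costs observed while that rule is in use. It is therefore a natural tool for control problems whose coefficients are unknown. LQ control is the standard test case for its theory: the optimal policy is known in closed form, but the cost is a non-convex function of the policy parameters.

Fazel et al.\ \cite{Fazel} showed that policy gradient methods converge globally on the LQ problem despite this non-convexity. Their argument combines gradient domination with an ``almost smoothness'' identity, and reaches the model-free case through perturbation bounds and the zero-order estimator of \cite{Flaxman}. Gravell et al.\ \cite{Gravell} carried it over to multiplicative noise, and Hambly et al.\ \cite{Hambly} to noisy finite-horizon problems.

Entropy regularization rewards exploration, and in LQ problems it leads to Gaussian policies \cite{Wang}. A covariance must then be learned together with the gain. Giegrich et al.\ \cite{Giegrich} treat this problem in continuous time. Guo et al.\ \cite{Guo} introduced RPG in discrete time with additive noise, proved its linear convergence, and discuss a model-free variant in their journal version. Recently, Zhu et al.\ \cite{Zhu} analyzed a Wasserstein gradient flow and Bhole et al.\ \cite{Bhole} a KL-regularized policy iteration. Both use covariance updates different from that of RPG.

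The closest work is that of Diaz, Li and Zhang \cite{DLZ}. Their Theorem 3.1 concerns RPG under multiplicative noise, and their main result, Theorem 4.1, concerns the model-free algorithm SB-RPG. Their proofs follow the scheme of \cite{Fazel,Guo} and use sixteen lemmas in Sections 3 and 4 of that paper.

This paper simplifies the argument in two ways. First, we replace gradient domination and almost smoothness for the covariance by one convex combination. It gives both the decrease of the cost and the bounds on the iterates. Since the cost is affine and increasing in the scalar $P_K$, the gain and covariance estimates then simply add. Second, we replace the separate perturbation lemmas by strict invariance of one compact set. This also shows that the sampled iterates satisfy the bounds needed for the next step, a point not addressed in \cite{DLZ}.

The theorems of \cite{DLZ} cannot be proved exactly as printed, and we make two corrections.
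\begin{itemize}
\item With the printed step size, RPG can produce a negative variance. Halving the first bound on $\eta_1$ and moving $\sigma_{\min}(\Sigma_0)$ to the numerator in the second gives exactly the printed iteration count. We also cover the printed step size itself, with an explicit rate, whenever the control affects the state and $\tau$ is not too large (Lemma \ref{lem:steps}).
\item The printed estimate of $\nabla_\Sigma f$ is a triangular matrix, whereas $\nabla_\Sigma f$ is symmetric. We keep the same samples and apply the correct chain rule.
\end{itemize}

Several ingredients are known. Our gain estimate is the scalar-state form of the natural gradient argument in \cite{Fazel,Gravell}, written using Dinkelbach's linearization of a ratio \cite{Dinkelbach}. The covariance recursion is a damped form of Schulz's iteration for a matrix inverse \cite{Schulz}. The eigenvalue formula for the covariance cost is the usual Gaussian relative entropy, used for example in \cite[Lemma 5.2]{Zhu}. Two-sided bounds on the covariance iterates appear in \cite[Lemma 3.4]{DLZ}. For finite Markov decision processes, Bhandari and Russo \cite{BR} analyze gradient steps as partial steps of policy iteration, which is close in spirit to our convex combination.

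Section \ref{sec:form} sets up the problem. Sections \ref{sec:rpg} and \ref{sec:sb} treat RPG and SB-RPG, and Section \ref{sec:num} gives the examples that force the change of step size. The theorems are proved in the main text and the lemmas in the Appendix. No result of \cite{DLZ} or \cite{Guo} is used.

\section{Formulation}\label{sec:form}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_{\min}$ for the least singular value. The state $x_t\in\mathbb R$ and the control $u_t\in\mathbb R^n$ satisfy
\begin{equation}\label{eq:state}
x_{t+1}=Ax_t+Bu_t+Cx_tw_t^x+u_t^\top Dw_t^u ,
\end{equation}
where $A,C\in\mathbb R$, $B\in\mathbb R^{1\times n}$ and $D\in\mathbb R^{n\times n}$. The vectors $w_t=(w_t^x,w_t^u)$ are i.i.d.\ and independent of $x_0$, with mean zero and identity covariance. We assume $\mu:=\E x_0^2\in(0,\infty)$.

A policy $(K,\Sigma)$ draws $u_t$ from $\pi(\cdot|x_t)=\mathcal N(-Kx_t,\Sigma)$. That is, $u_t=-Kx_t+L\xi_t$, where $\Sigma=LL^\top$ is the Cholesky factorization and the $\xi_t$ are independent standard Gaussian vectors. Fix $Q>0$, $R\succ0$, $\gamma\in(0,1)$ and $\tau>0$, and put $\rho=\sigma_{\min}(R)$. The cost and the discounted second moment are
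\[
f(K,\Sigma)=\E\sum_{t\ge0}\gamma^t\big(Qx_t^2+u_t^\top Ru_t+\tau\log\pi(u_t|x_t)\big),
\qquad S_{K,\Sigma}=\sum_{t\ge0}\gamma^t\,\E x_t^2 .
\]
Define
\[
G=B^\top B+DD^\top,\qquad V_K=(A-BK)^2+C^2+\|D^\top K\|^2,\qquad d_K=1-\gamma V_K\le1 .
\]
(In \cite{DLZ}, $G$ is written with $D^\top D$, which amounts to transposing $D$ in \eqref{eq:state}.) The admissible set $\Omega=\{(K,\Sigma):d_K>0,\ \Sigma\succ0\}$ is assumed nonempty. On $\Omega$, let
\[
P_K=\frac{Q+K^\top RK}{d_K},\qquad H_K=R+\gamma P_KG,\qquad E_K=2\big(H_KK-\gamma P_KAB^\top\big),
\]
\[
q(p,\Sigma)=\frac{\Tr\big((R+\gamma pG)\Sigma\big)-\frac\tau2\log\det(2\pi e\Sigma)}{1-\gamma},
\qquad \nu_\Sigma=\mu+\frac{\gamma\Tr(G\Sigma)}{1-\gamma}\ge\mu .
\]
Note that $q$ is nondecreasing in $p$, and that $\mu p+q(p,\Sigma)$ is affine in $p$ with slope $\nu_\Sigma$.

\begin{lemma}[Cost and gradients]\label{lem:form}
Let $(K,\Sigma)\in\Omega$. Then $S_{K,\Sigma}=\nu_\Sigma/d_K$ and $f(K,\Sigma)=\mu P_K+q(P_K,\Sigma)$. For every $J\in\mathbb R^n$,
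\begin{equation}\label{eq:quad}
Q+J^\top RJ-P_Kd_J=E_K^\top(J-K)+(J-K)^\top H_K(J-K).
\end{equation}
Moreover $\nabla_Kf=S_{K,\Sigma}E_K$ and $\nabla_\Sigma f=(H_K-\frac\tau2\Sigma^{-1})/(1-\gamma)$.
\end{lemma}

\begin{lemma}[Optimal policy]\label{lem:opt}
Let $p\ge0$, $H=R+\gamma pG$ and $\psi(z)=z-\frac\tau2\log z$. If $z_1,\dots,z_n$ are the eigenvalues of $H^{1/2}\Sigma H^{1/2}$, then
\begin{equation}\label{eq:eig}
(1-\gamma)\,q(p,\Sigma)=\sum_{i=1}^n\psi(z_i)+\frac\tau2\log\det\frac{H}{2\pi e}\ \ge\ \frac\tau2\log\det\frac{H}{\pi\tau},
\end{equation}
with equality when every $z_i=\tau/2$. The function $P_K$ attains its minimum $P^*$ at some $K^*$, and $f$ attains its minimum $f^*$ over $\Omega$ at $(K^*,\Sigma^*)$, where $\Sigma^*=\frac\tau2H_{K^*}^{-1}$.
\end{lemma}

We write $S^*=S_{K^*,\Sigma^*}$. For the iterates $(K_j,\Sigma_j)$ of either algorithm, we write $\Delta_j=f(K_j,\Sigma_j)-f^*$.

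\section{Global Convergence of Regularized Policy Gradient}\label{sec:rpg}

With step sizes $\eta_1,\eta_2>0$, RPG performs the updates $K\leftarrow K-\eta_1\nabla_Kf/S_{K,\Sigma}$ and $\Sigma\leftarrow\Sigma-\eta_2\Sigma(\nabla_\Sigma f)\Sigma$. Put $\beta=\eta_2/(1-\gamma)$. By Lemma \ref{lem:form}, these updates read
\begin{equation}\label{eq:rpg}
K'=K-\eta_1E_K,\qquad \Sigma'=\Sigma+\beta\Big(\frac\tau2\Sigma-\Sigma H\Sigma\Big).
\end{equation}
Here $H=H_K$ if the two updates are simultaneous, and $H=H_{K'}$ if the gain is updated first, as it is in SB-RPG. We allow both orders.

\begin{condition}\label{cond}
There are positive numbers $\bar p,h,a,b$ such that the initial policy $(K_0,\Sigma_0)$ lies in
\[
\cC=\{(K,\Sigma)\in\Omega:\ P_K\le\bar p,\ \ aI\preceq\Sigma\preceq bI\}
\]
and
\[
R+\gamma\bar pG\preceq hI,\qquad \eta_1h<1,\qquad \beta hb\le1,\qquad
m:=\min\Big\{\bar p-P^*,\ \frac{\tau}{2h}-a,\ b-\frac{\tau}{2\rho}\Big\}>0 .
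\]
\end{condition}

The rate of convergence will be
\[
\phi=\min\Big\{\frac{4\eta_1(1-\eta_1h)\mu\rho}{S^*},\ \beta\rho a\Big\}\in(0,1].
\]

In \cite{DLZ} it is assumed that $\tau\le2\rho$, $\Sigma_0\preceq I$ and $\eta_2=2\tau(1-\gamma)\eta_1^2$. We call this the \emph{original setting}. The step size printed there is
\begin{equation}\label{eq:printed}
\eta_1=\min\Big\{\frac1{\bar h},\ \frac{2}{\tau\sigma_{\min}(\Sigma_0)}\Big\},\qquad
\bar h=\|R\|+\frac{\gamma\|G\|}{\mu}\Big(f(K_0,\Sigma_0)-\frac{\tau n}{2(1-\gamma)}\log\frac{\rho}{\pi\tau}\Big).
\end{equation}
The first lemma serves only to compare Condition \ref{cond} with this choice.

\begin{lemma}[Choice of step sizes]\label{lem:steps}
Let $(K_0,\Sigma_0)\in\Omega$.

(i) Condition \ref{cond} holds if $\eta_1\|H_{K_0}\|<1$ and $\beta\|H_{K_0}\|\max\{\|\Sigma_0\|,\tau/(2\rho)\}<1$.

(ii) In the original setting, it holds for the step size \eqref{eq:printed} if $G\ne0$ and $\tau\le\bar h/2$.

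(iii) In the original setting, it holds for every
\begin{equation}\label{eq:corrected}
\eta_1\le\min\Big\{\frac1{2\bar h},\ \frac{2\sigma_{\min}(\Sigma_0)}{\tau}\Big\},
\end{equation}
where $\eta_1<1/(2\bar h)$ is required in the degenerate case $G=0$. One can then take
\begin{equation}\label{eq:rate}
\frac1\phi=\max\Big\{\frac{S^*}{2\mu\eta_1\rho},\ \frac1{\tau^2\eta_1^3\rho}\Big\}.
\end{equation}
\end{lemma}

The next two lemmas describe the two halves of \eqref{eq:rpg} under Condition \ref{cond}. Each gives a decrease of the cost and a margin $\phi m$ in the inequalities defining $\cC$.

\begin{lemma}[Gain step]\label{lem:gain}
If $(K,\Sigma)\in\cC$, then $d_{K'}>0$, $P_{K'}\le\bar p-\phi m$, and
\[
\mu(P_K-P_{K'})\ \ge\ \phi\,\nu_{\Sigma^*}(P_K-P^*)\ \ge\ 0 .
\]
\end{lemma}

\begin{lemma}[Covariance step]\label{lem:cov}
Let $0\le p\le\bar p$, $H=R+\gamma pG$ and $aI\preceq\Sigma\preceq bI$. Then the matrix $\Sigma'$ in \eqref{eq:rpg} satisfies $(a+\phi m)I\preceq\Sigma'\preceq(b-\phi m)I$ and
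\[
q(p,\Sigma')\le(1-\phi)\,q(p,\Sigma)+\phi\,q(p,\Sigma^*).
\]
\end{lemma}

\begin{theorem}[Global convergence of RPG]\label{thm:rpg}
Assume Condition \ref{cond}. In either order of updates, RPG maps $\cC$ into itself, and on $\cC$
\begin{equation}\label{eq:contract}
f(K',\Sigma')-f^*\le(1-\phi)\big(f(K,\Sigma)-f^*\big).
\end{equation}
Hence $\Delta_N\le\epsilon$ whenever $N\ge\phi^{-1}\log(\Delta_0/\epsilon)$.
\end{theorem}

\begin{proof}
Invariance follows from Lemmas \ref{lem:gain} and \ref{lem:cov}. Let $p=P_K$ and $p'=P_{K'}\le p$, and let $\tilde p\in\{p,p'\}$ be the value used in the covariance update. By Lemma \ref{lem:cov} and the monotonicity of $q$ in its first argument,
\[
q(p',\Sigma')\le q(\tilde p,\Sigma')\le(1-\phi)q(\tilde p,\Sigma)+\phi q(\tilde p,\Sigma^*)\le(1-\phi)q(p,\Sigma)+\phi q(p,\Sigma^*).
\]
Adding $\mu p'$ to both sides gives
\[
f(K',\Sigma')\le(1-\phi)f(K,\Sigma)+\phi f(K,\Sigma^*)-\mu(p-p').
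\]
Now $f(K,\Sigma^*)=f^*+\nu_{\Sigma^*}(p-P^*)$. By Lemma \ref{lem:gain}, the last two terms therefore sum to at most $\phi f^*$. This is \eqref{eq:contract}, and $\Delta_N\le e^{-\phi N}\Delta_0$ follows.
\end{proof}

With $\phi$ as in \eqref{eq:rate}, the bound on $N$ is exactly that of \cite[Theorem 3.1]{DLZ}.

\section{Global Convergence of Sample Based Regularized Policy Gradient}\label{sec:sb}

Suppose now that $A,B,C,D,Q,R$ are unknown. The learner can run a policy for $l$ steps from a fresh initial state. Such a \emph{rollout} returns
\[
\hat f=\sum_{t<l}\gamma^t\big(Qx_t^2+u_t^\top Ru_t+\tau\log\pi(u_t|x_t)\big),\qquad \hat s=\sum_{t<l}\gamma^tx_t^2 .
\]
Algorithm \ref{alg} uses two independent \emph{batches} of $M$ rollouts per iteration. If an update is undefined or leaves $\Omega$, we count the run as a failure.

The second batch estimates the gradient of $f(K,LL^\top)$ with respect to the lower triangular matrix $L$. To convert this into $\nabla_\Sigma f$, we use the chain rule for the Cholesky factorization (see \cite{Murray}):
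\[
\mathcal T_L(Y)=\tfrac12L^{-\top}\operatorname{sym}(L^\top Y)L^{-1}.
\]
Here $\operatorname{sym}(X)$ is the symmetric matrix that agrees with $X$ on and below the diagonal. In \cite{DLZ} the conversion is $\frac12L^{-1}Y$. That is the same for $n=1$, but it is always lower triangular, so it cannot approximate a non-diagonal $\nabla_\Sigma f$. This is our only change to the algorithm.

\begin{algorithm}[h]
\caption{SB-RPG}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $(K,\Sigma)=(K_0,\Sigma_0)$, step sizes $\eta_1,\eta_2$, integers $N,M,l\ge1$, radii $r_1,r_2>0$.
\For{$j=1,\dots,N$}
\State Draw $U_1,\dots,U_M$ uniformly from the sphere $\|U\|=r_1$ in $\mathbb R^n$.
\State Obtain $(\hat f_i,\hat s_i)$ from a rollout of $(K+U_i,\Sigma)$, for each $i$.
\State Set $\widehat\nabla_K=\frac{n}{Mr_1^2}\sum_i\hat f_iU_i$ and $\widehat S=\frac1M\sum_i\hat s_i$. Update $K\leftarrow K-\eta_1\widehat\nabla_K/\widehat S$.
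\State Draw lower triangular $W_1,\dots,W_M$ uniformly from the sphere $\|W\|_F=r_2$.
\State Obtain $\hat f_i$ from a rollout of $(K,(L+W_i)(L+W_i)^\top)$, where $\Sigma=LL^\top$, for each $i$.
\State Set $\widehat\nabla_\Sigma=\mathcal T_L\big(\frac{n(n+1)}{2Mr_2^2}\sum_i\hat f_iW_i\big)$. Update $\Sigma\leftarrow\Sigma-\eta_2\Sigma\widehat\nabla_\Sigma\Sigma$.
\EndFor
\end{algorithmic}
\end{algorithm}

Assume Condition \ref{cond} for the rest of this section. Constants implied by $O(\cdot)$ are bounded by fixed polynomials in
\[
n,\ |A|,\ \|G\|,\ \|R\|,\ \tau,\ \mu,\ \bar p,\ b,\ \mu^{-1},\ Q^{-1},\ \rho^{-1},\ a^{-1},\ (1-\gamma)^{-1}.
\]
They do not depend on the iterate, the accuracy, the confidence level, or $N,M,l,r_1,r_2$. For example, $\eta_1\le1/\rho$ and $\eta_2\le1/(\rho a)$ are $O(1)$. Put
\[
r=\min\{r_1,r_2\},\qquad \lambda=\max\Big\{\gamma,\ 1-\frac{Q}{4\bar p}\Big\},
\]
\[
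\cU=\Big\{(K,\Sigma):\ d_K\ge\frac Q{2\bar p},\ \ \|K\|\le\sqrt{\bar p/\rho}+1,\ \ \frac a4I\preceq\Sigma\preceq4bI\Big\}.
\]

\begin{lemma}[Regularity near $\cC$]\label{lem:reg}
There is $r_0\in(0,1]$ with $1/r_0=O(1)$ such that a policy in $\cC$ stays in $\cU$ when $K$, and one of $\Sigma$ and $L$, are moved by at most $r_0$. On $\cU$, the functions $P_K$, $S_{K,\Sigma}$, $f$ and their derivatives of order at most three are $O(1)$, and
\[
|\E\hat f-f(K,\Sigma)|+|\E\hat s-S_{K,\Sigma}|=O(\lambda^l).
\]
\end{lemma}

Convergence needs no further assumption. An explicit batch size, logarithmic in the inverse failure probability, follows from a tail bound: for some $\Gamma\ge1$,
\begin{equation}\label{eq:tail}
\E\exp\big((|\hat f|+\hat s)/\Gamma\big)\le2\quad\text{for every policy that a batch can simulate from a point of $\cC$.}
\end{equation}
In \cite[Lemmas 4.7 and 4.8]{DLZ} it is assumed that $x_0$ is bounded and that the rollout cost is almost surely at most a constant $\Gamma_0$ times its mean. The latter assumption implies \eqref{eq:tail} with $\Gamma=O(1+\Gamma_0)$; see Appendix \ref{app:tail}.

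\begin{lemma}[Accuracy of one batch]\label{lem:est}
Let $0<\delta\le r_0^2$, $\theta\in(0,1)$, $r_1,r_2\le\sqrt\delta$ and $\lambda^l\le r\delta$. There is a finite $M_0$ with the following property. If $M\ge M_0$, then a batch of either kind, run from any $(K,\Sigma)\in\cC$, satisfies
\[
\|\widehat\nabla_K-\nabla_Kf\|+|\widehat S-S_{K,\Sigma}|=O(\delta),\qquad\text{respectively}\qquad\|\widehat\nabla_\Sigma-\nabla_\Sigma f\|=O(\delta),
\]
with probability at least $1-\theta$. Under \eqref{eq:tail} one can take $M_0=6n^4\Gamma^2(r\delta)^{-2}\log(4n^2/\theta)$.
\end{lemma}

\begin{theorem}[Global convergence of SB-RPG]\label{thm:sb}
Assume Condition \ref{cond}. There is a constant $\Lambda=O(1)$ for which the following holds. Given $\epsilon>0$ and $\kappa\in(0,1)$, put $\delta=\phi\min\{\epsilon,m,1\}/\Lambda$ and choose
\[
N\ge\frac2\phi\log\frac{\Delta_0}{\epsilon},\qquad r_1,r_2\le\sqrt\delta,\qquad l\ge\frac1{1-\lambda}\log\frac1{r\delta}.
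\]
Then, for all sufficiently large $M$, Algorithm \ref{alg} satisfies
\[
f(K_N,\Sigma_N)-f(K^*,\Sigma^*)<\epsilon
\]
with probability at least $1-\kappa$. Under \eqref{eq:tail} it suffices that
\[
M\ge\frac{6n^4\Gamma^2}{r^2\delta^2}\log\frac{8n^2N}{\kappa}.
\]
\end{theorem}

\begin{proof}
We choose $\Lambda$ so large that $\delta\le r_0^2$ and each $O(\delta)$ term below is at most $\min\{r_0,\mu/2,\phi m,\phi\epsilon/2\}$. The implied constants do not depend on $\Lambda$, so $\Lambda=O(1)$ suffices.

Apply Lemma \ref{lem:est} with $\theta=\kappa/(2N)$, conditionally on the past, to each of the $2N$ batches. With probability at least $1-\kappa$, every batch that is run from a point of $\cC$ is accurate in the sense of that lemma. We work on this event.

Let the current policy $(K,\Sigma)$ lie in $\cC$. Let $(K',\Sigma')\in\cC$ be the result of an exact RPG step with the gain updated first, and let $(K'',\Sigma'')$ be the result of the sampled step. Since $S_{K,\Sigma}\ge\mu$, we have $\widehat S\ge\mu/2$, and hence $\|K''-K'\|=O(\delta)$. Lemmas \ref{lem:reg} and \ref{lem:gain} give $d_{K''}>0$ and
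\[
P_{K''}\le P_{K'}+O(\delta)\le\bar p-\phi m+O(\delta)\le\bar p .
\]
So the second batch is run from $(K'',\Sigma)\in\cC$, and
\[
\widehat\nabla_\Sigma=\nabla_\Sigma f(K'',\Sigma)+O(\delta)=\nabla_\Sigma f(K',\Sigma)+O(\delta).
\]
Thus $\Sigma''$ is symmetric and $\|\Sigma''-\Sigma'\|=O(\delta)$. The margin in Lemma \ref{lem:cov} now gives $(K'',\Sigma'')\in\cC$, and Lemma \ref{lem:reg} gives $f(K'',\Sigma'')\le f(K',\Sigma')+O(\delta)$.

By induction all iterates lie in $\cC$, and by \eqref{eq:contract}
\[
\Delta_{j+1}\le(1-\phi)\Delta_j+\frac{\phi\epsilon}2\le\Big(1-\frac\phi2\Big)\max\{\Delta_j,\epsilon\}.
\]
Therefore $\Delta_N\le\max\{(1-\phi/2)^N\Delta_0,\ (1-\phi/2)\epsilon\}<\epsilon$.
\end{proof}

To compare this with \cite[Theorem 4.1]{DLZ}, take the step sizes of Lemma \ref{lem:steps}(iii). That theorem asks for
\[
N\ge N_{SB}=N_{RPG}\,\frac{\log(1-\phi)}{\log(1-\phi/2)},
\]
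where $N_{RPG}$ is the iteration count of Theorem \ref{thm:rpg}. Since $(1-\phi/2)^2\ge1-\phi$, we have $N_{SB}\ge2N_{RPG}$, so every such $N$ is covered.

The estimation tolerance is proportional to $\phi\epsilon$ for small $\epsilon$, and $l$ is logarithmic in $1/\epsilon$, as in \cite{DLZ}. The single constant $\Lambda$ takes the place of the iterate-dependent Lipschitz constants there. The logarithm in our batch size involves the number $N$ of iterations actually run; the proof in \cite{DLZ} accounts for $N=N_{SB}$. For fixed $\Gamma$, radii of order $\epsilon$ as in \cite{DLZ} give $M$ of order $\epsilon^{-4}\log(N/\kappa)$. The choice $r_1=r_2=\sqrt\delta$ improves this to $\epsilon^{-3}\log(N/\kappa)$.

\section{Numerical Examples}\label{sec:num}

Two examples, both computable by hand, show why each entry of \eqref{eq:printed} has to change. They concern RPG, from which SB-RPG takes its step sizes. Let $n=1$, $A=B=C=D=0$, $Q=R=\mu=1$ and $\tau=2$. Then $\bar h=H_K=1$ and $E_K=2K$. In the original setting $\beta=4\eta_1^2$, so
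\[
K'=(1-2\eta_1)K,\qquad \Sigma'=\Sigma+4\eta_1^2(\Sigma-\Sigma^2),\qquad f-f^*=K^2+\frac{\Sigma-1-\log\Sigma}{1-\gamma}.
\]

\paragraph{The first entry.} For $\Sigma_0=5/8$, formula \eqref{eq:printed} gives $\eta_1=1$. The gain alternates between $K_0$ and $-K_0$, and the variance takes the values
\[
\frac58,\qquad\frac{25}{16},\qquad-\frac{125}{64}.
\]
The second iterate is thus not a policy. By continuity, the same happens for small nonzero $A,B,C,D$ and for $\tau$ slightly below $2$.

\paragraph{The second entry.} Reduce the step to $\eta_1=1/4$, take $K_0=0$, and let $\Sigma_0\to0$. The printed second entry tends to infinity and imposes no restriction. Since $0<\Sigma_j\le(5/4)^j\Sigma_0$, reaching a fixed accuracy takes at least a constant times $\log(1/\Sigma_0)$ steps. The printed iteration count is only of order $\log\Delta_0$, that is, of order $\log\log(1/\Sigma_0)$. For that count to hold, $\eta_1$ must decrease with $\sigma_{\min}(\Sigma_0)$, as it does in \eqref{eq:corrected}.

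\appendix

\section{Proofs in Section \ref{sec:form}}

\subsection{Proof of Lemma \ref{lem:form}}
Put $y_t=\gamma^t\E x_t^2$. Squaring \eqref{eq:state} and taking expectations gives
\begin{equation}\label{eq:moment}
y_0=\mu,\qquad y_{t+1}=\gamma V_Ky_t+\gamma^{t+1}\Tr(G\Sigma).
\end{equation}
Since $\gamma V_K<1$ and $\gamma<1$, the sequence is summable, and summing gives $d_KS_{K,\Sigma}=\nu_\Sigma$. The expected discounted cost at time $t$ is
\begin{equation}\label{eq:stage}
(Q+K^\top RK)\,y_t+\gamma^t\Big(\Tr(R\Sigma)-\frac\tau2\log\det(2\pi e\Sigma)\Big).
\end{equation}
Summing over $t$ gives $f=\nu_\Sigma P_K+q(0,\Sigma)=\mu P_K+q(P_K,\Sigma)$.

Since $V_J=A^2+C^2-2ABJ+J^\top GJ$, the left side of \eqref{eq:quad} is a quadratic in $J$ with Hessian $2H_K$. At $J=K$ it has value $0$ and gradient $E_K$, which proves \eqref{eq:quad}. For $J$ near $K$ it equals $d_J(P_J-P_K)$, so $\nabla P_K=E_K/d_K$. Both gradient formulas follow by differentiating $f$. \qed

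\subsection{Proof of Lemma \ref{lem:opt}}
The identity in \eqref{eq:eig} holds because $\Tr(H\Sigma)=\sum_iz_i$ and $\det\Sigma=\prod_iz_i/\det H$. The inequality holds because the convex function $\psi$ is minimized at $\tau/2$. Hence $q(p,\cdot)$ is minimized at $\frac\tau2H^{-1}$.

For $p>0$, the set $\{K:d_K>0,\ P_K\le p\}$ equals $\{K:Q+K^\top RK\le p\,d_K\}$. This set is closed, and it is bounded because $d_K\le1$. So $P_K$ has a minimizer $K^*$. Finally, $f(K,\Sigma)\ge f(K^*,\Sigma)\ge f(K^*,\Sigma^*)$ on $\Omega$. \qed

\section{Proofs in Section \ref{sec:rpg}}

\subsection{Proof of Lemma \ref{lem:steps}}
Whenever $h>\|H_{K_0}\|$, we can choose $\bar p>P_{K_0}\ge P^*$ with $R+\gamma\bar pG\preceq hI$. It remains to choose $h,a,b$.

(i) Take $h$ slightly above $\|H_{K_0}\|$, take $b$ slightly above $\max\{\|\Sigma_0\|,\tau/(2\rho)\}$, and take any positive $a<\min\{\sigma_{\min}(\Sigma_0),\tau/(2h)\}$.

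(ii) We have $H_{K_0}\succeq\rho I$, and $H_{K_0}\neq\rho I$ if $G\ne0$. By \eqref{eq:eig},
\[
\mu P_{K_0}\le f(K_0,\Sigma_0)-\frac{\tau n}{2(1-\gamma)}\log\frac\rho{\pi\tau}.
\]
Hence $\|H_{K_0}\|\le\bar h$, and both inequalities are strict if $G\ne0$. Under the hypotheses of (ii), it follows that $\eta_1\|H_{K_0}\|<1$ and $\beta\|H_{K_0}\|<2\tau/\bar h\le1$. Since $\max\{\|\Sigma_0\|,\tau/(2\rho)\}\le1$, part (i) applies.

(iii) Take $h=1/(2\eta_1)$, $a=\tau\eta_1/2$ and $b=1/(\tau\eta_1)$. The bound on $\|H_{K_0}\|$ just proved gives $h>\|H_{K_0}\|\ge\rho$. Since $\beta=2\tau\eta_1^2$, we have $\eta_1h=1/2$ and $\beta hb=1$. Also
\[
a\le\sigma_{\min}(\Sigma_0),\qquad a=\frac\tau{4h}<\frac\tau{2h},\qquad b=\frac{2h}\tau>1\ge\max\Big\{\|\Sigma_0\|,\frac\tau{2\rho}\Big\}.
\]
So Condition \ref{cond} holds, and substituting into the definition of $\phi$ gives \eqref{eq:rate}. \qed

\subsection{Proof of Lemma \ref{lem:gain}}
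We have $\rho I\preceq H_K\preceq hI$. Taking $J=K'$ in \eqref{eq:quad} gives
\[
Q+K'^\top RK'-P_Kd_{K'}\le-\eta_1(1-\eta_1h)\|E_K\|^2\le0 .
\]
Since $Q>0$, this forces $d_{K'}>0$. The left side is then $d_{K'}(P_{K'}-P_K)$, and $d_{K'}\le1$, so
\[
P_K-P_{K'}\ge\eta_1(1-\eta_1h)\|E_K\|^2 .
\]
Taking $J=K^*$ in \eqref{eq:quad} and completing the square gives $d_{K^*}(P^*-P_K)\ge-\|E_K\|^2/(4\rho)$. Combining the two bounds and using $d_{K^*}=\nu_{\Sigma^*}/S^*$, we get
\[
\mu(P_K-P_{K'})\ge\frac{4\eta_1(1-\eta_1h)\mu\rho}{S^*}\,\nu_{\Sigma^*}(P_K-P^*)\ge\phi\,\nu_{\Sigma^*}(P_K-P^*).
\]
As $\nu_{\Sigma^*}\ge\mu$, it follows that $P_{K'}\le(1-\phi)P_K+\phi P^*\le\bar p-\phi m$. \qed

\subsection{Proof of Lemma \ref{lem:cov}}
Both claims come from the scalar identity
\begin{equation}\label{eq:convex}
s+\beta\Big(\frac\tau2s-ks^2\Big)=(1-\omega)\,s+\omega\,\frac\tau{2k},\qquad\omega=\beta ks .
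\end{equation}
When $\rho a\le ks\le hb$, the weight $\omega$ lies in $[\phi,1]$.

Since $\rho I\preceq H\preceq hI$,
\[
\Sigma+\beta\Big(\frac\tau2\Sigma-h\Sigma^2\Big)\preceq\Sigma'\preceq\Sigma+\beta\Big(\frac\tau2\Sigma-\rho\Sigma^2\Big).
\]
Apply \eqref{eq:convex} to the eigenvalues $s\in[a,b]$ of $\Sigma$. With $k=h$, every eigenvalue of the left side is at least $(1-\omega)a+\omega(a+m)\ge a+\phi m$. With $k=\rho$, every eigenvalue of the right side is at most $(1-\omega)b+\omega(b-m)\le b-\phi m$.

Next, let $X=H^{1/2}\Sigma H^{1/2}$, whose eigenvalues $z_i$ lie in $[\rho a,hb]$. Then
\[
H^{1/2}\Sigma'H^{1/2}=X+\beta\Big(\frac\tau2X-X^2\Big).
\]
By \eqref{eq:convex} with $k=1$, this matrix has eigenvalues $z_i'=(1-\omega_i)z_i+\omega_i\tau/2$ with $\omega_i\in[\phi,1]$. Since $\psi$ is convex and minimized at $\tau/2$,
\[
\psi(z_i')\le(1-\omega_i)\psi(z_i)+\omega_i\psi(\tau/2)\le(1-\phi)\psi(z_i)+\phi\,\psi(\tau/2).
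\]
Summing over $i$ and using \eqref{eq:eig} gives $q(p,\Sigma')\le(1-\phi)q(p,\Sigma)+\phi\min q(p,\cdot)$. The minimum is at most $q(p,\Sigma^*)$. \qed

\section{Proofs in Section \ref{sec:sb}}

\subsection{Proof of Lemma \ref{lem:reg}}
On $\cC$ we have $Q+\rho\|K\|^2\le P_Kd_K\le\bar p\,d_K$. Hence $d_K\ge Q/\bar p$ and $\|K\|\le\sqrt{\bar p/\rho}$. The singular values of $L$ lie in $[\sqrt a,\sqrt b]$, and $\nabla d_K=O(1)$ for $\|K\|\le\sqrt{\bar p/\rho}+1$. These facts give $r_0$.

By Lemma \ref{lem:form}, the functions $P_K$, $S_{K,\Sigma}$, $f$ and their derivatives of order at most three are polynomials in $K$, $\Sigma$, $\Sigma^{-1}$, $\log\det\Sigma$, $1/d_K$ and $\nabla d_K$. The degrees are bounded and the coefficients are $O(1)$. All these quantities are $O(1)$ on $\cU$.

On $\cU$ we also have $\gamma V_K\le\lambda-Q/(4\bar p)$ and $\gamma\le\lambda$. Induction in \eqref{eq:moment} therefore gives
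\[
y_t\le\Big(\mu+\frac{4\bar p}{Q}\Tr(G\Sigma)\Big)\lambda^t .
\]
So $y_t$ and \eqref{eq:stage} are $O(\lambda^t)$. Sum over $t\ge l$ and use $1/(1-\lambda)=O(1)$. \qed

\subsection{Proof of Lemma \ref{lem:est}}
\emph{Chain rule.} Let $X=\nabla_\Sigma f$. The gradient $\nabla_L$ of $f(K,LL^\top)$ over lower triangular matrices is the lower triangular part of $2XL$. So $2XL-\nabla_L$ is strictly upper triangular, and it remains so after multiplication on the left by $L^\top$. Hence $\operatorname{sym}(L^\top\nabla_L)=2L^\top XL$, that is, $\mathcal T_L(\nabla_L)=X$. The linear map $\mathcal T_L$ has norm $O(1)$. It thus suffices to show that the three sample averages are within $O(\delta)$ of $\nabla_Kf$, $S_{K,\Sigma}$ and $\nabla_L$.

\emph{Bias.} Let $U$ be uniform on the sphere of radius $s\le r_0$ in $\mathbb R^k$, where $k\le n^2$. Its odd moments vanish, and $\E UU^\top=(s^2/k)I$. If the derivatives of $g$ of order at most three are $O(1)$ on the ball of radius $s$ about $z$, Taylor's formula gives
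\[
\E g(z+U)=g(z)+O(s^2),\qquad \frac k{s^2}\,\E\big[g(z+U)U\big]=\nabla g(z)+O(s^2).
\]
By Lemma \ref{lem:reg}, this applies to $S_{K,\Sigma}$ and $f$ as functions of $K$, and to $f(K,LL^\top)$ as a function of $L$. Stopping the rollouts at time $l$ adds $O(\lambda^l/r)$. So each average has bias $O(r_1^2+r_2^2+\lambda^l/r)=O(\delta)$.

\emph{Fluctuation.} A batch computes at most $2n^2$ scalar averages. Each is the average $\bar Y$ of $M$ independent copies of a variable $Y$ with
\[
|Y|\le n^2(|\hat f|+\hat s)/r .
\]
It suffices to show that $\mathbb P(|\bar Y-\E Y|>\delta)\le\theta/(2n^2)$. Under \eqref{eq:tail}, this follows from \eqref{eq:bern} with $\sigma=n^2\Gamma/r\ge\delta$ and the stated $M_0$.

Without \eqref{eq:tail}, we use the law of large numbers, uniformly over policies. On $\cU$ we have $|x_{t+1}|\le c(1+\|w_t\|)(|x_t|+\|\xi_t\|)$ for a constant $c$. Iterating gives
\[
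|Y|\le Y_*:=c'\Big(1+x_0^2+\sum_{t<l}\|\xi_t\|^2\Big)\prod_{t<l}(1+\|w_t\|)^2,
\]
where $c'$ depends on $l$ and $r$ but not on the policy. By independence, $Y_*$ is integrable. Splitting $Y$ according to whether $Y_*\le T$ gives
\[
\E|\bar Y-\E Y|\le\frac T{\sqrt M}+2\,\E\big[Y_*\mathbf 1_{\{Y_*>T\}}\big].
\]
Choose $T$ and then $M_0$ so that the right side is at most $\delta\theta/(2n^2)$ for $M\ge M_0$, and apply Markov's inequality. \qed

\subsection{The almost sure bound implies \eqref{eq:tail}}\label{app:tail}
This subsection is needed only for the comparison with \cite{DLZ}. Suppose that $\hat f\le\Gamma_0\E\hat f$ almost surely, for a policy in $\cU$. Let $\chi=\sum_{t\ge0}\gamma^t\|\xi_t\|^2$. Since $\log\pi(u_t|x_t)=-\frac12\|\xi_t\|^2-\frac12\log\det(2\pi\Sigma)$,
\[
Q\hat s-O(1+\chi)\le\hat f\le O(\Gamma_0),\qquad\text{so}\qquad|\hat f|+\hat s=O(1+\Gamma_0+\chi).
\]
By Jensen's inequality, $\E e^{(1-\gamma)\chi/(4n)}\le\E e^{\|\xi_0\|^2/(4n)}\le\sqrt2$. This gives \eqref{eq:tail} with $\Gamma=O(1+\Gamma_0)$.

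In \cite{DLZ} the assumption is printed without discount factors and then applied to the discounted sum. For the undiscounted version, the same computation gives \eqref{eq:tail} with $\Gamma$ depending also on $l$. Both versions fail if $L^\top RL-\frac\tau2I$ has a positive eigenvalue, because the cost is then unbounded above in $\xi_{l-1}$. This happens at $\Sigma=I$ whenever $\tau<2\rho$, which is why Theorem \ref{thm:sb} does not assume such a bound.

\section{A Standard Concentration Inequality}
We use Bernstein's inequality in the following form \cite[Theorem 2.10 and Corollary 2.11]{BLM}. If $Y_1,\dots,Y_M$ are independent and $\sum_i\E|Y_i|^k\le\frac{k!}2v\sigma^{k-2}$ for all integers $k\ge2$, then for $t>0$
\[
\mathbb P\Big(\Big|\sum_i(Y_i-\E Y_i)\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2(v+\sigma t)}\Big).
\]
If the $Y_i$ are copies of $Y$ and $\E e^{|Y|/\sigma}\le2$, then $\E|Y|^k\le k!\,\sigma^k$, so we may take $v=2M\sigma^2$. For $0<\delta\le\sigma$ this yields
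\begin{equation}\label{eq:bern}
\mathbb P\big(|\bar Y-\E Y|\ge\delta\big)\le2\exp\Big(-\frac{M\delta^2}{6\sigma^2}\Big).
\end{equation}

\end{document}
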